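# Exact capacity-free learning rates of support vector classifiers for density level detection with mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax learning rate of density level detection (DLD) in a reproducing kernel Hilbert space when no capacity assumption is made and the sample may be dependent. The rate is found up to constant factors for every sequence of absolute regularity coefficients, and it is attained by a support vector classifier with a smooth bounded loss. For independent samples with noise exponent $q$ and approximation exponent $\beta$, the learning exponent $q\beta/(2(q+1)(\beta+1))$ of Chen, Zhou, Tang, Tang and Pan is raised to $q\beta/(q+1+\beta)$. The hinge loss classifier itself attains twice their exponent whenever the mixing coefficients are summable, and this is optimal under that assumption.

*Keywords:* Learning rate; Density level detection; Mixing sequence; Minimax lower bound; Gaussian smoothing

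## 1. Introduction

Steinwart, Hush and Scovel [18] reduced density level detection (DLD) to binary classification, and learning rates for the resulting support vector classifier were derived in [15,3] from covering number estimates. Chen, Zhou, Tang, Tang and Pan [4] obtained a rate without any covering number assumption and proposed the case of non-i.i.d. samples for further study. In this paper we find the best possible rate under their assumptions, for independent samples and for every degree of mixing.

We first fix the setting. Let $X$ be a Borel subset of a separable Hilbert space, $\mu$ a reference distribution on $X$, and $Q$ an unknown distribution with $dQ=h\,d\mu$. Given $\rho>0$, the goal is to estimate $\{h>\rho\}$. Let $f_c$ equal $1$ on this set and $-1$ elsewhere. The error of a function $f:X\to\mathbb R$ is
$$S(f)=\mu\big(\{f>0\}\,\triangle\,\{h>\rho\}\big).$$

The data $T$ consist of points $T^+=(x_i)_{i=1}^n$, each with law $Q$, and an i.i.d. sample $T^-=(x_j')_{j=1}^m$ from $\mu$, independent of $T^+$. Their empirical measures are $Q_n$ and $\mu_m$. We write $Qg$ for $\int g\,dQ$. With $s=1/(1+\rho)$, define probability measures on $X\times\{-1,1\}$ by
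$$Pg=sQg(\cdot,1)+(1-s)\mu g(\cdot,-1),\qquad P_Tg=sQ_ng(\cdot,1)+(1-s)\mu_mg(\cdot,-1).$$

Let $K$ be a bounded Mercer kernel, scaled so that $K(x,x)\le1$, and let $(\mathcal H_K,\|\cdot\|)$ be its reproducing kernel Hilbert space. Put $\mathcal E(f)=P(1-yf)_+$ and $\mathcal E_T(f)=P_T(1-yf)_+$. The classifier studied in [18,4] is
$$f_T=\arg\min_{f\in\mathcal H_K}\{\mathcal E_T(f)+\lambda\|f\|^2\}.\tag{1}$$

We also consider two variants. Define the smooth ramp loss by
$$\phi(t)=\frac1{1+\exp(t/(1-t^2))}\quad(|t|<1),$$
with $\phi=1$ on $(-\infty,-1]$ and $\phi=0$ on $[1,\infty)$. Let
$$\hat f_T\in\arg\min_{f\in\mathcal H_K}\{P_T\phi(yf)+\lambda\|f\|^2\}.\tag{2}$$
A minimizer exists in the span of the functions $K_x=K(x,\cdot)$ at the sample points, and any measurable choice is allowed. The second variant is convex:
$$\tilde f_T=\arg\min_{f\in\mathcal H_K}\{\mathcal E_T(f)+(1-s)\mu_m(f-1)_++\lambda\|f\|^2\}.\tag{3}$$

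Section 2 states the assumptions and the main results and compares them with earlier work. Sections 3–5 contain the proofs.

## 2. Error analysis

The first two conditions are those of [4].

**Definition 1.** The density $h$ has $\rho$-exponent $q\in(0,\infty)$ if $\mu\{|h-\rho|\le t\}\le c_qt^q$ for all $t>0$. We write $\theta=q/(q+1)$.

When $h$ stays away from $\rho$, every finite $q$ is admissible. Let $f_\lambda$ minimize $\mathcal E(f)+\lambda\|f\|^2$ over $\mathcal H_K$, and put
$$\mathcal D(\lambda)=\mathcal E(f_\lambda)-\mathcal E(f_c)+\lambda\|f_\lambda\|^2.$$

**Definition 2.** The function $f_c$ has approximation exponent $\beta\in(0,1]$ if $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.

For random elements $\xi,\xi'$, let $\operatorname{dep}(\xi,\xi')\in[0,1]$ be the total variation distance between their joint law and the product of their laws. This is the absolute regularity coefficient.

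**Definition 3.** A *profile* is a nonincreasing sequence $b=(b_k)_{k\ge0}$ with $b_0=1$ and $b_k\to0$. The sample $T^+$ is *$b$-mixing* if $\operatorname{dep}\big((x_i)_{i\le t},(x_i)_{i\ge t+k}\big)\le b_k$ for all $t,k\ge1$.

Independence corresponds to $b=(1,0,0,\dots)$. For $0<\epsilon\le1$ define
$$V(\epsilon)=\sum_{k\ge0:\ b_k\ge\epsilon}\min\{b_k,\epsilon^\theta\},\qquad r_n(b)=\max\{\epsilon\in(0,1]:V(\epsilon)\ge n\epsilon^{1+1/\beta}\}.$$
The maximum exists because $V(\epsilon)/\epsilon$ is nonincreasing, left continuous and at least $1$. For the independent profile, $V(\epsilon)=\epsilon^\theta$ and $r_n(b)=n^{-\beta(q+1)/(q+1+\beta)}$. Set
$$r=\max\big\{r_n(b),\ m^{-\beta(q+1)/(q+1+\beta)}\big\}.$$

Constants depend only on $\rho,q,c_q,\beta,c_\beta$, and on the factor $A$ where it occurs. In particular, they do not depend on $K$, $b$, $n$ or $m$.

**Theorem 1.** *Assume that $h$ has $\rho$-exponent $q$, that $f_c$ has approximation exponent $\beta$, and that $T^+$ is $b$-mixing. There is a constant $A_0$ such that, for $A\ge A_0$ and $\lambda=Ar^{1/\beta}$,*
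$$\mathrm E\,S(\hat f_T)\le Cr^\theta .$$
*If $T^+$ is i.i.d. and $b$ is the independent profile, then for every $0<\delta<1$, with confidence $1-\delta$,*
$$S(\hat f_T)\le C\big(r+r^{1/\beta}\ln(1/\delta)\big)^\theta .$$

This rate cannot be improved for any profile.

**Theorem 2.** *Let $X$ be an infinite orthonormal sequence with the linear kernel, and let $c_q\ge(16/\rho)^q$ and $c_\beta\ge6$. There is $c=c(\rho)>0$ with the following property. For every profile $b$, all $n,m$, and every estimator $f$ based on $T$, there are $\mu,Q$ satisfying Definitions 1 and 2 and a stationary $b$-mixing sample $T^+$ such that*
$$\Pr\{S(f)\ge cr^\theta\}\ge1/7 .$$
*If the estimator is also given $\mu$, the same holds with $r_n(b)$ in place of $r$.*

For $m\ge n$, evaluating $V$ gives the following minimax rates, up to constants that may depend on $\gamma$.

| Profile | Order of $V(\epsilon)$ | Minimax rate of $S$ |
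|---|---|---|
| independent | $\epsilon^\theta$ | $n^{-q\beta/(q+1+\beta)}$ |
| $\exp(-k^\gamma)$ | $\epsilon^\theta\ln^{1/\gamma}(e/\epsilon)$ | $\big((\ln n)^{1/\gamma}/n\big)^{q\beta/(q+1+\beta)}$ |
| $(1+k)^{-\gamma}$, $\gamma>1$ | $\epsilon^{\theta(1-1/\gamma)}$ | $n^{-q\beta/(q+1+\beta+q\beta/\gamma)}$ |
| $(1+k)^{-1}$ | $\ln(e/\epsilon)$ | $(\ln n/n)^{q\beta/((q+1)(\beta+1))}$ |
| $(1+k)^{-\gamma}$, $\gamma<1$ | $\epsilon^{1-1/\gamma}$ | $n^{-q\beta\gamma/((q+1)(\beta+\gamma))}$ |

The parameter $\lambda$ can be chosen from the data. For $n\ge3$ and $m\ge2$, let $T_1$ consist of the first $\lfloor n/3\rfloor$ points of $T^+$ and the first $\lfloor m/2\rfloor$ points of $T^-$. Let $T_2$ consist of the same numbers of last points.

**Corollary 1.** *Put $N=\min\{n,m\}$. Compute (2) on $T_1$ for $\lambda=2^{-j}$, $0\le j\le\log_2N$, and let $\hat g$ minimize $P_{T_2}\phi(yg)$ among these classifiers. Under the assumptions of Theorem 1,*
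$$\mathrm E\,S(\hat g)\le C\big(r+r^{1/\beta}\ln\ln(8N)\big)^\theta .$$

If $\beta<1$ and $b$ decays at least polynomially, this is $O(r^\theta)$, and no knowledge of $q$, $\beta$ or $b$ is needed. Our last result concerns the convex algorithms.

**Theorem 3.** *Assume Definitions 1 and 2. Let $0<\Lambda\le1$ and $\lambda=A\Lambda^{1/(\beta+1)}$ with $A\ge A_0$.*

1. *If $T^+$ is $b$-mixing and $\frac1n\sum_{k<n}b_k+\frac1m\le\Lambda$, then $\mathrm E\,S(f_T)\le C\Lambda^{\theta\beta/(\beta+1)}$.*
2. *If $\sup_{|v|\le1}\operatorname{Var}(Q_nv)+\frac1m\le\Lambda$, with no mixing assumption, then $\mathrm E\,S(\tilde f_T)\le C\Lambda^{\theta\beta/(\beta+1)}$.*
3. *If $\Lambda\ge16/\min\{n,m\}$, then in the setting of Theorem 2 no estimator improves on either bound by more than a constant factor.*

Part 2 holds with $\Lambda=O(1/n+1/m)$ for pairwise independent points, and also when the strong mixing coefficients of the pairs $(x_i,x_{i+k})$ are bounded by a summable sequence in $k$.

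We now compare these rates with earlier ones, taking $m=n$. For i.i.d. data, Theorem 1 of [4] gives exponents below $q\beta/(2(q+1)(\beta+1))$. The best capacity-free estimate that we know in the literature comes from stability or strong convexity [2,16]. It gives excess hinge risk $O(n^{-\beta/(\beta+1)})$ for i.i.d. labeled data, which corresponds to the exponent $q\beta/(q+1+\beta+q\beta)$ for $S$.

Theorem 1 removes the term $q\beta$ from this denominator. For $\beta=1$ and $q\to\infty$, the three exponents tend to $1/4$, $1/2$ and $1$. Under polynomial mixing, our rate is still faster than the i.i.d. rate of [2,16] for every $\gamma>1$, and faster than that of [4] for every $\gamma>1/3$. Theorem 3 shows that the rate of [2,16] is the exact answer when only the sum of the mixing coefficients is controlled.

For dependent data, capacity-free consistency and stability bounds appear in [19,12]. The fast rates of [17,6] use covering or bracketing numbers, and the bounds of [5] for minimum volume sets of Markov chains also restrict the complexity of the class. We are not aware of earlier matching bounds under Definitions 1–3.

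Two limitations should be noted. Theorem 2 is a worst-case statement, so particular kernels may allow faster rates. Also, problem (2) is not convex, and we make no claim about the cost of solving it.

## 3. Proof of Theorem 1

The proof draws on several known ideas: the Gaussian PAC-Bayesian argument for margins [10], the treatment of a smoothing error as a second empirical process [11], the separation of noise levels used in [8] to remove a logarithm for VC classes, and blocking with coupling [1,21]. To obtain the exact rate, we use smoothing of high order whose width depends on the noise level, and we couple the sample at two time scales.

The function $\phi$ is smooth and satisfies $\phi(t)+\phi(-t)=1$. It vanishes exponentially fast at $1$, and $\phi^{1/k}$ is Lipschitz for every $k\ge1$. The inequality $e^z\ge2z$ gives $\phi(t)\le(1-t)_+$. Put
$$u_f=\phi(f_cf),\qquad \Delta=\frac{|h-\rho|}{h+\rho},\qquad d\nu=s|h-\rho|\,d\mu .$$
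For bounded $g$ on $X$ we have $P(yf_cg)=P(\Delta g)=\nu g$. Moreover,
$$\phi(yf)=\mathbf 1\{y\ne f_c\}+yf_cu_f.\tag{4}$$

If $|f|\le1$, then $\mathcal E(f)-\mathcal E(f_c)=\nu(1-f_cf)$. Clipping $f$ to $[-1,1]$ preserves $u_f$ and does not increase $\mathcal E(f)$. Hence, for all $f$,
$$\nu u_f\le\mathcal E(f)-\mathcal E(f_c).\tag{5}$$

If $\Delta\le t\le1/2$, then $h\le3\rho$ and $|h-\rho|\le4\rho t$. Therefore
$$Q_0\{\Delta\le t\}\le Ct^q\qquad(t>0,\ Q_0\in\{Q,\mu\}).\tag{6}$$
Since $u_f\ge1/2$ at every misclassified point, $S(f)\le Ct^q+2\mu(\Delta u_f)/t$. Optimizing in $t$ gives
$$S(f)\le C\big(\mu(\Delta u_f)\big)^\theta\le C'(\nu u_f)^\theta.\tag{7}$$

We use a penalized form of the exponential inequality notation of [9]. For a random continuous functional $F$ on $\mathcal H_K$ and $a>0$, write
$$F\preceq a\quad\text{if}\quad \mathrm E\exp\Big(\sup_{f\in\mathcal H_K}\{F(f)/a-\|f\|^2\}\Big)\le1 .$$
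For a random variable $Y$ this means $\mathrm Ee^{Y/a}\le1$, which implies $\mathrm EY\le0$ and $\Pr\{Y>at\}\le e^{-t}$. In general it means that $F(f)\le a\|f\|^2+Y$ for all $f$, with some $Y\preceq a$.

By convexity of the exponential, these relations can be multiplied by positive constants, added, and integrated against a positive measure. They remain true if $a$ is increased or $F$ is decreased. Since $e^z\le1+z+z^2$ for $z\le1$, independent centered variables $\xi_j\le a$ satisfy
$$\sum_j\xi_j-\frac1a\sum_j\mathrm E\xi_j^2\preceq a.\tag{8}$$

Let $G_\sigma\psi(t)=\mathrm E\psi(t+\sigma\zeta)$, where $\zeta$ is standard normal. In the next two lemmas, $\Xi$ is a random signed measure on $X$ with bounded total variation, and $\Gamma\ge0$ is a number.

**Lemma 1.** *Let $I$ be a compact interval, and suppose that $\Xi v-\Gamma\preceq a$ for each fixed measurable $v:X\to I$. Then, for continuous $\psi:\mathbb R\to I$ and $\sigma>0$,*
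$$\Xi\big[(G_\sigma\psi)(f_cf)\big]-\Gamma\preceq a\max\{1,\sigma^{-2}\}.$$

**Proof.** Call the left side $F(f)$. The space $\mathcal H_K$ is separable; let $(g_j)$ be an orthonormal basis, so that $\sum_jg_j(x)^2\le1$. For $z\in\mathbb R^d$ put $f_z=\sum_{j\le d}z_jg_j$ and
$$v_z(x)=\mathrm E_\zeta\,\psi\Big(f_c(x)f_z(x)+\sigma\zeta\Big(1-\sum_{j\le d}g_j(x)^2\Big)^{1/2}\Big)\in I .$$
Let $\pi_z$ be the normal law with mean $z$ and covariance $\sigma^2\mathrm{Id}$. Then $\int v_{z'}\,d\pi_z(z')=(G_\sigma\psi)(f_cf_z)$ and $\mathrm{KL}(\pi_z\|\pi_0)=\|f_z\|^2/(2\sigma^2)$. The variational inequality for relative entropy gives
$$\frac{F(f_z)}a-\frac{\|f_z\|^2}{2\sigma^2}\le\ln\int e^{(\Xi v_{z'}-\Gamma)/a}\,d\pi_0(z').$$
The integral does not depend on $z$ and has expectation at most $1$. Letting $d$ increase, monotone convergence and continuity of $F$ give
$$\mathrm E\exp\Big(\sup_f\Big\{\frac{F(f)}a-\frac{\|f\|^2}{2\sigma^2}\Big\}\Big)\le1 .$$
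Divide the exponent by $\max\{1,\sigma^{-2}\}$ and apply Jensen's inequality. □

**Lemma 2.** *Suppose that $\Xi v-\Gamma\preceq a$ for each fixed measurable $v:X\to[-1,1]$. For every integer $k\ge0$ and $0<\sigma\le1$,*
$$\Xi\big[((\mathrm{Id}-G_\sigma)^k\phi)(f_cf)\big]-C_k\sigma^{2k}\Gamma\preceq C_k\sigma^{2k}a,$$
*where $C_k$ depends only on $k$.*

**Proof.** Since $\phi'$ is even, smooth and compactly supported, $\phi'(t)=\int_0^\infty\chi(\omega)\cos(\omega t)\,d\omega$ with $\chi$ bounded and rapidly decreasing. Thus $\phi(t)=\frac12+\int_0^\infty\chi(\omega)\omega^{-1}\sin(\omega t)\,d\omega$. For $k\ge1$ it follows that
$$(\mathrm{Id}-G_\sigma)^k\phi(t)=\int_0^\infty g(\omega)\sin(\omega t)\,d\omega,\qquad g(\omega)=\big(1-e^{-\sigma^2\omega^2/2}\big)^k\frac{\chi(\omega)}\omega,$$
and $\int_0^\infty(1+\omega^2)|g(\omega)|\,d\omega\le C_k\sigma^{2k}$.

Put $\sigma_\omega=(1+\omega^2)^{-1/2}$. Then $\pm\sin(\omega t)=2G_{\sigma_\omega}\psi(t)$, where $\psi(t)=\pm\frac12e^{\sigma_\omega^2\omega^2/2}\sin(\omega t)$ takes values in $[-1,1]$. By Lemma 1,
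$$\pm\Xi[\sin(\omega f_cf)]-2\Gamma\preceq2(1+\omega^2)a .$$
Choose the sign of $g(\omega)$ and integrate against $|g(\omega)|\,d\omega$. For $k=0$, write $\phi=G_1\phi+(\mathrm{Id}-G_1)\phi$ and use Lemma 1 together with the case $k=1$. □

In the following estimates, $Q_0\in\{Q,\mu\}$, the points $z_1,\dots,z_N$ have law $Q_0$ and empirical measure $\hat Q_0$, the function $w:X\to[-1,1]$ is fixed and measurable, and $0<\epsilon\le1$.

**Lemma 3.** *If the $z_i$ are independent, then*
$$(\hat Q_0-Q_0)(wu_f)-\tfrac12Q_0(\Delta|w|u_f)-C\epsilon\preceq C\epsilon^{\theta-1}/N .$$

**Proof.** Put $\tau=\epsilon^{1-\theta}$ and $a=1/(N\tau)$, and note that $\tau^{q+1}=\epsilon$. Partition $X$ into $X_0=\{\Delta\le\tau\}$ and the sets $X_i=\{2^{i-1}\tau<\Delta\le2^i\tau\}$, where $i\ge1$ and $2^{i-1}\tau<1$. Let $w_i=w\mathbf 1_{X_i}$ and $\Xi_iv=(\hat Q_0-Q_0)(w_iv)$. By (6) and (8),
$$\Xi_iv-C2^{iq}\epsilon\preceq2a\qquad(|v|\le1).\tag{9}$$
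Lemma 2 with $k=0$ gives $\Xi_0u_f-C\epsilon\preceq Ca$.

Now let $i\ge1$. Take $k=\lceil2q\rceil+4$ and $\sigma=2^{-i/4}$, so that $\sigma^{2k}\le2^{-i(q+2)}$. We decompose
$$\phi=(\mathrm{Id}-G_\sigma)^k\phi+\sum_{j=1}^k(-1)^{j+1}\binom kjG_{\sigma\sqrt j}\,\phi.\tag{10}$$
For the first term, (9) and Lemma 2 give
$$\Xi_i\big[((\mathrm{Id}-G_\sigma)^k\phi)(f_cf)\big]-C2^{-i}\epsilon\preceq C2^{-i}a.\tag{11}$$

For the other terms, fix $\eta\in(0,1]$ and put $a_i=2^{2-i}a/\eta$. Then $a_i\ge2/N$. For $0\le v\le1$,
$$\frac{Q_0(w_i^2v^2)}{Na_i}\le\eta2^{i-2}\tau\,Q_0(|w_i|v)\le\eta\,Q_0(\Delta|w_i|v).$$
So (8) gives $\pm\Xi_iv-\eta Q_0(\Delta|w_i|v)\preceq a_i$. The left side is a signed measure applied to $v$. Lemma 1 with $I=[0,1]$ therefore shows that $v_{j,f}=(G_{\sigma\sqrt j}\phi)(f_cf)$ satisfies
$$\pm\Xi_iv_{j,f}-\eta\,Q_0(\Delta|w_i|v_{j,f})\preceq a_i\sigma^{-2}=4\cdot2^{-i/2}a/\eta.\tag{12}$$

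Because $\phi^{1/(2k)}$ is Lipschitz, $\phi(t+z)\le C(\phi(t)+|z|^{2k})$. Hence $v_{j,f}\le B(u_f+\sigma^{2k})$ for some $B=B(k)\ge1$. By (6), $Q_0(\Delta\mathbf 1_{X_i})\le C2^{i(q+1)}\epsilon$, and so
$$Q_0(\Delta|w_i|v_{j,f})\le B\,Q_0(\Delta|w_i|u_f)+C2^{-i}\epsilon .$$
Choose $\eta=2^{-k-1}/B$. Combining (10)–(12), we obtain
$$\Xi_iu_f-\tfrac12Q_0(\Delta|w_i|u_f)-C2^{-i}\epsilon\preceq C2^{-i/2}a .$$
Summing over $i$ proves the lemma. □

The next statement is Berbee's coupling lemma ([1]; see [14, Lemma 5.1]), applied once for each index.

**Lemma 4.** *Let $\xi_1,\dots,\xi_N$ take values in standard Borel spaces, and let $U_1,\dots,U_N$ be i.i.d. uniform variables independent of them. Put $\mathcal G_i=\sigma(\xi_j,U_j:j\le i)$, which is trivial for $i\le0$. For any lag $l\ge1$ there are $\mathcal G_i$-measurable variables $\xi_i^*$ such that $\xi_i^*$ has the law of $\xi_i$, is independent of $\mathcal G_{i-l}$, and satisfies*
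$$\Pr\{\xi_i^*\ne\xi_i\}=\operatorname{dep}\big((\xi_j)_{j\le i-l},\xi_i\big).$$

Let $\ell(t)=\min\{k:b_k<t\}$ for $0<t\le1$. Thus $k<\ell(t)$ if and only if $b_k\ge t$. The main estimate of the sample error is the following.

**Proposition 1.** *Suppose that $(z_i)$ is $b$-mixing. On an enlarged probability space there is a variable $W\ge0$, not depending on $w$, such that $\mathrm EW\le b_{\ell(\epsilon)}<\epsilon$ and*
$$(\hat Q_0-Q_0)(wu_f)-\tfrac12Q_0(\Delta|w|u_f)-C\epsilon-2W\preceq C\frac{V(\epsilon)}{N\epsilon}.$$

**Proof.** Put $L=\ell(\epsilon)$, $l=\ell(\epsilon^\theta)\le L$ and $a=V(\epsilon)/(N\epsilon)$. The definition of $V$ gives
$$L/N\le a,\qquad l\epsilon^{\theta-1}/N\le a.\tag{13}$$

*Coupling at the long scale.* Cut $\{1,\dots,N\}$ into consecutive blocks of length $L$, the last possibly shorter. Apply Lemma 4 to the blocks with lag $2$. This gives points $\bar z_i$ such that each block keeps its law and the blocks of equal parity are mutually independent. The fraction $W$ of indices with $\bar z_i\ne z_i$ has mean at most $b_L$. Replacing $z_i$ by $\bar z_i$ changes $\hat Q_0(wu_f)$ by at most $2W$.

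*Coupling at the short scale.* Inside each block, apply Lemma 4 to the $\bar z_i$ with lag $l$, using new uniform variables for each block. Call the resulting points $z_i^*$. The blocks of pairs $(\bar z_i,z_i^*)$ of equal parity are still independent, and $\Pr\{z_i^*\ne\bar z_i\}\le b_l<\epsilon^\theta$.

Group the indices by block parity and by residue modulo $l$. There are at most $2l$ groups, and within each group the $z_i^*$ are i.i.d. Apply Lemma 3 to each group, multiply by its relative size, and add. By (13), the empirical measure $Q^*$ of the $z_i^*$ satisfies
$$(Q^*-Q_0)(wu_f)-\tfrac12Q_0(\Delta|w|u_f)-C\epsilon\preceq Ca.\tag{14}$$

*The difference of the two couplings.* Fix $|v|\le1$ and put $\xi_i=(wv)(\bar z_i)-(wv)(z_i^*)$. Then $\mathrm E\xi_i=0$ and $|\xi_i|\le2$. Let $i$ and $i+k$ lie in the same block. If $0\le k<l$, then
$$|\mathrm E\xi_i\xi_{i+k}|\le4\Pr\{\xi_i\ne0\}\le4\epsilon^\theta .$$
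If $k\ge l$, then $z^*_{i+k}$ is independent of $\xi_i$. Also, $\xi_i$ is a function of the points of the block up to time $i$ and of independent uniform variables. Hence
$$|\mathrm E\xi_i\xi_{i+k}|=\big|\operatorname{Cov}\big(\xi_i,(wv)(\bar z_{i+k})\big)\big|\le4b_k .$$
In both cases the bound equals $4\min\{b_k,\epsilon^\theta\}$. So the sum of the $\xi_i$ over a block of length $L'$ has variance at most $8L'V(\epsilon)$ and absolute value at most $2L$.

Let $\Xi v=N^{-1}\sum\xi_i$, the sum running over the blocks of one parity. By (8) and (13), $\Xi v-4\epsilon\preceq2a$. Lemma 2 with $k=0$ gives $\Xi u_f-C\epsilon\preceq Ca$. Adding this relation for both parities to (14) completes the proof. □

Apply Proposition 1 to $T^+$ and Lemma 3 to $T^-$. For a constant $C_0\ge1$ and every fixed $w:X\times\{-1,1\}\to[-1,1]$, we get
$$(P_T-P)(wu_f)-\tfrac12P(\Delta|w|u_f)-C_0\epsilon-2W\preceq C_0a,\qquad a=\frac{V(\epsilon)}{n\epsilon}+\frac{\epsilon^{\theta-1}}m.\tag{15}$$

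**Proof of Theorem 1.** Since $S\le1$, we may assume that $\epsilon:=2r\le1$. The definition of $r$ gives $a\le2\epsilon^{1/\beta}$. With $A_0=2^{2+1/\beta}C_0$ we have $\lambda\ge C_0a$.

Use (15) with $w=\mp yf_c$. There are $Y_1,Y_2\preceq C_0a$ such that, for all $f$,
$$\tfrac12\nu u_f\le P_T(yf_cu_f)+\lambda\|f\|^2+C_0\epsilon+2W+Y_1,$$
$$P_T(yf_cu_f)\le\tfrac32\nu u_f+\lambda\|f\|^2+C_0\epsilon+2W+Y_2 .$$
By (4), $\hat f_T$ minimizes $P_T(yf_cu_f)+\lambda\|f\|^2$. Apply the first inequality to $\hat f_T$ and the second to $f_\lambda$. Together with (5), this gives
$$\tfrac12\nu u_{\hat f_T}\le2\mathcal D(\lambda)+2C_0\epsilon+4W+Y_1+Y_2.\tag{16}$$
Here $\mathcal D(\lambda)\le c_\beta A^\beta r$, $\mathrm EW\le2r$ and $\mathrm E(Y_1+Y_2)\le0$. The first assertion follows from (7) and Jensen's inequality.

For the independent profile, $W=0$ almost surely, and $Y_1+Y_2\le2C_0a\ln(1/\delta)$ with confidence $1-\delta$. This proves the second assertion. □

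**Proof of Corollary 1.** We may assume that $r$ is below a small constant. Put $\epsilon=2r$. For both $T_1$ and $T_2$, the quantity $a$ in (15) is at most $10\epsilon^{1/\beta}$. Since $r^{1/\beta}\ge1/N$, the grid contains a value of $\lambda$ between $10C_0\epsilon^{1/\beta}$ and $20C_0\epsilon^{1/\beta}$. By (16), the corresponding candidate $g$ has $\mathrm E\nu u_g\le Cr$.

Next, $\ell(\epsilon)\le V(\epsilon)/\epsilon\le n\epsilon^{1/\beta}\le n/3$, so $\operatorname{dep}(T_1,T_2)<\epsilon$. As $0\le\nu u_{\hat g}\le1$, we may treat $T_1$ and $T_2$ as independent at a cost of $\epsilon$ in expectation.

Condition on $T_1$, and let $J$ be the number of candidates. For each candidate $g$, apply (15) to $T_2$ with $w=\pm yf_cu_g$, and evaluate it at $f=0$, where $u_f=1/2$. This gives, for all candidates,
$$|(P_{T_2}-P)(yf_cu_g)|\le\tfrac12\nu u_g+2(C_0\epsilon+2W+Y).$$
Here $Y$ is a maximum of $2J$ variables that are each $\preceq C_0a$, so $\mathrm EY\le C_0a\ln(2J)$. By (4) and the choice of $\hat g$,
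$$\nu u_{\hat g}\le3\min_g\nu u_g+8(C_0\epsilon+2W+Y).$$
Take expectations and use (7). □

## 4. Proof of Theorem 2

We use Assouad's method [20] with a process that has long constant stretches. Such processes are a classical source of sharp examples for mixing conditions [7]. Here the stretches have many lengths, and the information about the level set is divided among them in proportion to length.

Write $X=\{e_{i,y}:i\ge0,\ y=\pm1\}$, so that $\mathcal H_K=\ell^2(X)$. We first prove the bound with $r_n(b)$, for a known $\mu$.

*Parameters.* Let $\epsilon=r_n(b)$, $N=\lceil\epsilon^{1-1/\beta}\rceil$ and $\eta=\min\{\rho,1/\rho\}/6$. Let $j$ range over the integers $j\ge0$ with $\epsilon_j:=2^j\epsilon\le\epsilon^\theta$, and put $\ell_j=\ell(\epsilon_j)$. Then $\epsilon^\theta/2\le\sum_j\epsilon_j\le2\epsilon^\theta$, and
$$U:=\sum_j\epsilon_j\ell_j=\sum_{k\ge0}\ \sum_{j:\,\epsilon_j\le b_k}\epsilon_j\ge\tfrac12V(\epsilon)\ge\tfrac12n\epsilon^{1+1/\beta}.$$
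The numbers $\delta_j=\epsilon\ell_j/(2U)$ satisfy
$$\delta_j\le\frac12,\qquad\sum_j\epsilon_j\delta_j=\frac\epsilon2,\qquad n\sum_j\frac{\epsilon_j\delta_j^2}{\ell_j}=\frac{n\epsilon^2}{4U}\le\frac N2.\tag{17}$$

*The process.* Fix $\omega\in\{-1,1\}^N$. Independently at each $t\in\mathbb Z$, start at most one *run*, choosing type $j$ with probability $\pi_j=\eta\epsilon_j/\ell_j$. A run of type $j$ covers the times $t,\dots,t+\ell_j-1$. It carries an independent value, which equals $e_{i,y}$ with probability $(1+y\omega_i\delta_j)/(2N)$, for $1\le i\le N$.

Let $x_t$ be the value of the most recently started run covering $t$, and let $x_t=e_{0,1}$ if there is none. This process is stationary. The probability that a run started at a time $\le0$ reaches time $k\ge1$ is at most
$$\sum_{j:\,\ell_j>k}\pi_j\ell_j=\eta\sum_{j:\,\epsilon_j\le b_k}\epsilon_j\le2\eta b_k .$$
Outside this event, $(x_t)_{t\ge k}$ agrees with the sequence built only from runs started after time $0$. That sequence is independent of $(x_t)_{t\le0}$. So the mixing coefficient at lag $k$ is at most $4\eta b_k\le b_k$.

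Let $w_j$ be the probability that $x_t$ comes from a run of type $j$. It does not depend on $\omega$. A given time is covered with probability at most $\sum_j\pi_j\ell_j\le1/3$. Considering the event that exactly one run covers $t$, we get $\eta\epsilon_j/2\le w_j\le\eta\epsilon_j$. Put $M=\sum_jw_j$ and $d=\sum_jw_j\delta_j$. Then
$$\frac{\eta\epsilon^\theta}4\le M\le2\eta\epsilon^\theta,\qquad\frac{\eta\epsilon}4\le d\le\frac{\eta\epsilon}2,\qquad\frac{\epsilon^{1-\theta}}8\le\frac dM\le\frac12.\tag{18}$$
The law $Q_\omega$ of $x_t$ gives mass $(M+y\omega_id)/(2N)$ to $e_{i,y}$ for $1\le i\le N$, and mass $1-M$ to $e_{0,1}$. Let $\mu$ give mass $M/(2N\rho)$ to each of the former points, $s/4$ to $e_{0,1}$, and the rest to $e_{0,-1}$.

*The assumptions.* At $e_{0,\pm1}$ we have $|h-\rho|\ge\rho$. The other $2N$ atoms have total $\mu$-mass at most $\epsilon^\theta$. By (18), at each of them
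$$|h-\rho|\ge\rho\epsilon^{1-\theta}/16,\qquad\nu\{e_{i,y}\}\le\epsilon/(2N).\tag{19}$$
Since $\epsilon^{(1-\theta)q}=\epsilon^\theta$, it follows that $\mu\{|h-\rho|\le t\}\le(16t/\rho)^q$ for all $t>0$.

To bound $\mathcal D$, take $f=f_c$ on the atoms with $\nu\{x\}>\lambda$ and $f=0$ elsewhere. Summing over the $2N+2$ atoms,
$$\mathcal D(\lambda)\le\sum_x\min\{\lambda,\nu\{x\}\}\le\lambda^\beta\sum_x\nu\{x\}^{1-\beta}\le\lambda^\beta\big(2+(2N)^\beta\epsilon^{1-\beta}\big)\le6\lambda^\beta .$$

*Testing.* Let $\omega,\omega'$ differ in one coordinate. The relative entropy between the two laws of the value of a run of type $j$ is
$$\frac{\delta_j}N\ln\frac{1+\delta_j}{1-\delta_j}\le\frac{4\delta_j^2}N .$$
The sample $T^+$ is a function of the positions, types and values of the runs meeting $\{1,\dots,n\}$. The law of the positions and types does not depend on $\omega$, and neither does the law of $T^-$. By (17), the relative entropy between the two laws of $T$ is at most
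$$\frac4N\sum_j(n+\ell_j)\pi_j\delta_j^2\le\frac{4\eta}N\Big(\frac N2+\frac\epsilon4\Big)\le3\eta\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The point $e_{i,1}$ belongs to the level set exactly when $\omega_i=1$. For uniformly random $\omega$, every estimator therefore misclassifies it with probability at least $1/4$. So for some $\omega$ the fraction of misclassified points among $e_{1,1},\dots,e_{N,1}$ has mean at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7$. On that event,
$$S(f)\ge M/(16\rho)\ge c\,r_n(b)^\theta .$$

*The term in $m$.* Repeat the construction with the independent profile and with $m$ in place of $n$. Now $\epsilon=m^{-\beta(q+1)/(q+1+\beta)}$ and all $\ell_j=1$, so the process is i.i.d. Use it as $T^-$, redrawing the values at uncovered times independently from $\{e_{0,1},e_{0,-1}\}$ so that its law $\mu_\omega$ gives mass $s/4$ to $e_{0,1}$.

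Let $Q$ give mass $\rho M/(2N)$ to each $e_{i,y}$ with $1\le i\le N$, and the rest to $e_{0,1}$. Take $T^+$ i.i.d., which is $b$-mixing for every $b$. Then $h(e_{i,y})=\rho/(1+y\omega_id/M)$. The bounds (19) and the two statements before them still hold, so Definitions 1 and 2 are satisfied. The same testing argument, with the sign of $\omega_i$ reversed, gives $S(f)\ge M/16\ge c\epsilon^\theta$ with probability at least $1/7$. The larger of the two bounds proves the theorem. □

## 5. Proof of Theorem 3

We first pass from scalar variances to Hilbert space variances by the Gaussian argument behind the little Grothendieck inequality [13].

**Lemma 5.** *If $F:X\to\mathcal H_K$ is measurable and $\|F\|\le1$, then*
$$\mathrm E\|(Q_n-Q)F\|^2\le\frac\pi2\sup_{|v|\le1}\operatorname{Var}(Q_nv).$$

**Proof.** By projection and monotone convergence, we may assume that $F$ takes values in $\mathbb R^d$. For a standard Gaussian vector $\zeta$, put $v_\zeta(x)=\|F(x)\|\operatorname{sign}\langle\zeta,F(x)\rangle$. Then $F=\sqrt{\pi/2}\,\mathrm E_\zeta[\zeta v_\zeta]$. Bessel's inequality gives
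$$\|(Q_n-Q)F\|^2\le\frac\pi2\,\mathrm E_\zeta\big((Q_n-Q)v_\zeta\big)^2 .$$
Take the expectation over the sample. □

**Proof of Theorem 3.** We treat part $j\in\{1,2\}$ with the loss
$$L(1,t)=(1-t)_+,\qquad L(-1,t)=(1+t)_++(j-1)(t-1)_+ .$$
The minimizer $g$ of $P_TL(y,f)+\lambda\|f\|^2$ is $f_T$ for $j=1$ and $\tilde f_T$ for $j=2$. Define
$$p(x,1)=\min\{1,j\rho/h(x)\},\qquad p(x,-1)=\min\{j,h(x)/\rho\}.$$
Since $h\,p(\cdot,1)=\rho\,p(\cdot,-1)$, we have $P(pyv)=0$ for every bounded $v$ on $X$. In particular, the random element $\xi=P_T(pyK_x)$ of $\mathcal H_K$ is centered. In part 1, $\operatorname{Var}(Q_nv)\le\frac4n\sum_{k<n}b_k$ for $|v|\le1$. So in both parts, Lemma 5 and the independence of the points of $T^-$ give
$$\mathrm E\|\xi\|^2\le C\Lambda.\tag{20}$$

Put $R_f=L(y,f)-L(y,f_c)+py(f-f_c)$. The four possible values of $(y,f_c)$ give the following bounds.

- For $(1,1)$: $p\le1$ and $R_f=(1-f)_+-p(1-f)\ge(1-p)(1-f)_+$.
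- For $(1,-1)$: $p=1$ and $R_f=(1-f)_+-(1-f)\ge0$.
- For $(-1,-1)$: $p\le1$ and $R_f\ge(1+f)_+-p(1+f)\ge(1-p)(1+f)_+$.
- For $(-1,1)$: $1\le p\le j$ and $R_f\ge(j-1)(f-1)_+-(p-1)(f-1)\ge(p-1)(1-f)_+$.

Hence $R_f\ge|1-p|\,u_f\ge wu_f$, where
$$w=\Delta\mathbf 1\{y=f_c\}\quad(j=1),\qquad w=\Delta\mathbf 1\{y=-1\}\quad(j=2).$$
In both cases $P(wu_f)\ge(1-s)\mu(\Delta u_f)$.

Let $\epsilon=\Lambda^{\beta/(\beta+1)}$. For $j=1$, we may set $b_k=0$ for $k\ge n$. Then (15) applies to $-w$ with $a\le\Lambda/\epsilon$. For $j=2$, the quantity $P_T(wu_f)$ involves only $T^-$, so Lemma 3 gives the same conclusion with no condition on $T^+$. Since $\lambda\ge2C_0\Lambda/\epsilon$, there is a variable $Z$ with $\mathrm EZ\le C\epsilon$ such that, for all $f$,
$$P_TR_f\ge\frac{1-s}2\,\mu(\Delta u_f)-\frac\lambda2\|f\|^2-Z.\tag{21}$$

Up to a term that does not depend on $f$, $P_TL(y,f)$ equals $P_TR_f-\langle\xi,f\rangle$. Comparing $g$ with $f_\lambda$ and using
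$$\langle\xi,g-f_\lambda\rangle\le\frac\lambda2\|g\|^2+\frac\lambda2\|f_\lambda\|^2+\frac{\|\xi\|^2}\lambda,$$
we obtain from (21)
$$\frac{1-s}2\,\mu(\Delta u_g)\le P_TR_{f_\lambda}+\frac{3\lambda}2\|f_\lambda\|^2+\frac{\|\xi\|^2}\lambda+Z .$$

For any $f\in\mathcal H_K$,
$$(1-s)\mu(f-1)_+=\mathcal E(f)-\mathcal E(\min\{f,1\})\le\mathcal E(f)-\mathcal E(f_c).$$
Thus $\mathrm EP_TR_{f_\lambda}=PR_{f_\lambda}\le2(\mathcal E(f_\lambda)-\mathcal E(f_c))$. Together with (20), this yields
$$\mathrm E\,\mu(\Delta u_g)\le C\big(\mathcal D(\lambda)+\Lambda/\lambda+\epsilon\big)\le C'\Lambda^{\beta/(\beta+1)}.$$
Parts 1 and 2 now follow from (7).

For part 3, put $\epsilon=(\Lambda/16)^{\beta/(\beta+1)}$. Take $b_k=\epsilon$ for $1\le k\le n\Lambda/(16\epsilon)$ and $b_k=0$ for larger $k$. Then
$$\frac1n\sum_kb_k\le\frac1n+\frac\Lambda{16}\le\frac\Lambda8,$$
so every $b$-mixing sample satisfies the hypotheses of parts 1 and 2. On the other hand, $V(\epsilon)\ge n\Lambda/16=n\epsilon^{1+1/\beta}$, so $r_n(b)\ge\epsilon$. Theorem 2 gives the lower bound $c\Lambda^{\theta\beta/(\beta+1)}$. □
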